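# Random horizon characterization of systems of ergodic BSDEs in any dimension, with dimension-free error bounds for deep solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Broux-Quemerais, Kaakai, Matoussi and Sabbagh characterize the solution of a regime-switching system of ergodic BSDEs by a BSDE with equal initial and terminal values, stopped at a return time of the stochastic factor $V$. Their theorem requires a scalar factor and an exponential moment of the return time of large enough order. Its proof compares Markovian solutions that satisfy a priori bounds.

We prove the characterization with no moment condition, in every dimension, and among all adapted solutions with $|Y^i_t|\le C+c|V_t|^2$. Here $c$ must lie below an explicit constant, which is optimal. We also remove the smallness condition on the generator and allow any irreducible switching matrix. We then make the characterization quantitative: for clipped candidates, the continuous-time locally additive loss bounds the squared error on $(y,z,\lambda)$, with a constant independent of the dimension.

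## Introduction

This paper concerns the equations that describe homothetic forward utilities in a market with several regimes. With one regime, these utilities are represented in [LZ17] by ergodic BSDEs (eBSDEs), which were introduced in [FHT09] and studied further in [DHT11]. With several regimes, Hu, Liang and Tang [HLT20] obtain a quadratic system
$$
dY^i_t=-\big(F^i(V_t,Z^i_t)+G^i(Y_t)-\lambda\big)\,dt+Z^i_t\cdot dW_t,\qquad t\ge0,\quad 1\le i\le I. \tag{0.1}
$$
The factor $V$ is an ergodic diffusion in $\mathbb R^{d'}$, and the ergodic cost $\lambda$ is one of the unknowns. They solve (0.1) when all switching rates are positive and the Lipschitz constant $C_v$ of $F$ in the factor is smaller than the dissipativity constant $C_\mu$. For a single equation, [JL21] replaces the second condition by a monotonicity assumption.

The system has no terminal condition, which makes it hard to simulate. For a single equation, [GRS24] analyses a Picard scheme under a contraction condition, while [BKMS24] stops the equation at a return time $\tau$ of $V$ and imposes $Y_\tau=Y_0$. The main theorem of [BKMS26], their Theorem 2.1, extends the second approach to systems and underlies their locally additive solver. Besides the conditions of [HLT20], it assumes
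$$
d'=1\qquad\text{and}\qquad \mathbb E[e^{\Gamma\tau}]<\infty\ \text{ for some }\ \Gamma>2K_G+K_z^2, \tag{0.2}
$$
where $K_G$ and $K_z$ are Lipschitz constants of the truncated generator. The case $d'\ge2$ is left open in [BKMS24, Remark 2.1], where only an approximate characterization is anticipated. Neither paper bounds the error of a network by its loss.

**Objective and contributions.** We remove these restrictions and prove such a bound.

The main result is Theorem 2.1. It drops both parts of (0.2), the condition $C_v<C_\mu$, and the positivity of all rates. The horizon may be the return time to a ball of any radius, and the characterization remains exact. Competing solutions need not be Markovian, and no bound is imposed on $Z$ or on the differences $Y^i-Y^j$. The remaining growth condition has the best possible constant (Proposition 2.3).

The second result, Theorem 3.1, shows that the squared error is at most a constant times the loss. No smallness is assumed, and the constant depends neither on the dimension nor on the law of the horizon. Estimates of this kind are known on a finite horizon [BS13, HL20], where a terminal condition is given. To our knowledge they are new for the ergodic solvers of [BKMS24, BKMS26], even for one equation.

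Section 1 gives the setting and the existence result. Sections 2 and 3 prove the two theorems. Section 4 treats power utilities and shows that (0.2) fails in the two baseline experiments of [BKMS26], both of which our results cover. Auxiliary proofs are in the appendices.

**Notations.** $W$ is a $d$-dimensional Brownian motion. Its augmented filtration is $(\mathcal F_t)$, enlarged by $V_0$ when $V_0$ is random and independent of $W$. We write $\mathbb E_m$ when $V_0$ has law $m$. We set $\mathcal I=\{1,\dots,I\}$ with $I\ge2$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^I$. The canonical basis of $\mathbb R^I$ is $(\mathbf e_j)$, and $|\cdot|$ is the Euclidean norm. The constant $C$ may change from line to line.

## 1 The coupled ergodic system

The factor and the coupling term in (0.1) are
$$
dV^v_t=\mu(V^v_t)\,dt+\kappa^\top dW_t,\quad V_0^v=v\in\mathbb R^{d'},\qquad G^i(y)=\sum_{j\ne i}q^{ij}g(y^j-y^i),
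$$
with $\kappa\in\mathbb R^{d\times d'}$. All constants in the following assumptions are positive.

**Assumption 1.1.** The drift $\mu$ is Lipschitz, and for all $v,w$,
$$(\mu(v)-\mu(w))\cdot(v-w)\le-C_\mu|v-w|^2,\qquad \sigma_-|v|\le|\kappa v|\le\sigma_+|v|.$$

**Assumption 1.2.** For all $i,v,w,z,\bar z$, we have $|F^i(v,0)|\le K$ and
$$|F^i(v,z)-F^i(w,z)|\le C_v(1+|z|)|v-w|,\qquad |F^i(v,z)-F^i(v,\bar z)|\le C_z(1+|z|+|\bar z|)|z-\bar z|.$$

**Assumption 1.3.** $Q=(q^{ij})$ is an irreducible transition rate matrix. The function $g$ is $C^1$, strictly increasing and unbounded, with $g(0)=0$.

These assumptions hold in the setting of [BKMS26, Theorem 2.1]. For $d'=1$ the condition on $\kappa$ only says $\kappa\neq0$. Their inequality $g(x)-g(-x)\ge x$ makes $g$ unbounded. We read their word "increasing" in the strict sense, as their change of measure requires.

Let $\mathcal L$, $P_t$ and $\nu$ be the generator, the semigroup and the unique invariant law of $V$. Write $\|\cdot\|_p$ for the norm of $L^p(\nu)$. Set $q^*=\max_i|q^{ii}|$, and let $q_*$ be the smallest positive entry of $Q$.

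The next lemma is classical, and its proof is recalled in Appendix A. Part (i) is Wang's Harnack inequality [Wan97, ATW06].

**Lemma 1.1.** *Let Assumption 1.1 hold and set $\gamma_0=C_\mu\sigma_-^2/\sigma_+^2$.*

*(i) For Borel $f\ge0$, $p>1$ and $t>0$,*
$$(P_tf(v))^p\le \exp\Big(\frac{p|v-w|^2}{2(p-1)\sigma_-^2t}\Big)P_t(f^p)(w).$$

*(ii) $\|P_tf-\nu(f)\|_2\le e^{-\gamma_0t}\|f\|_2$ and $\|P_tf-\nu(f)\|_{4/3}\le\sqrt2\,e^{-\gamma_0t/2}\|f\|_{4/3}$.*

Fix $i_0\in\mathcal I$, $v_0\in\mathbb R^{d'}$ and $y_0\in\mathbb R$. The following existence result is proved in Appendix B.

**Theorem 1.2.** *Under Assumptions 1.1–1.3 there are $\lambda\in\mathbb R$ and $y\in C^2(\mathbb R^{d'};\mathbb R^I)$ with $y^{i_0}(v_0)=y_0$ such that, with $z^i=\kappa\nabla y^i$,*
$$
\mathcal Ly^i+F^i(\cdot,z^i)+G^i(y)=\lambda,\qquad |z^i|\le Z_{\max},\qquad |y^i-y^j|\le C_Y. \tag{1.1}
$$
*The constants $Z_{\max}$ and $C_Y$ depend only on $C_\mu,\sigma_\pm,K,C_v,C_z,Q,g$.*

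By Itô's formula, $(y(V),z(V),\lambda)$ solves (0.1). From now on $(y,z,\lambda)$ denotes this solution.

## 2 Characterization by a system with random terminal time

### 2.1 Statement

In dimension $d'\ge2$ the factor does not return to its starting point. We therefore use a set, and treat the values of the solution on it as unknowns.

Let $B\subset\mathbb R^{d'}$ be a closed set containing $v_0$, with nonempty interior if $d'\ge2$. Fix $T_0>0$ and put
$$\tau^v=\inf\{t\ge T_0:\ V^v_t\in B\}.$$
This time is integrable by Lemma 2.2 below.

**Definition 2.1.** A *solution of the random horizon system* consists of a number $\bar\lambda$, a Borel function $\phi:B\to\mathbb R^I$ with $\phi^{i_0}(v_0)=y_0$, and a pair $(Y^v,Z^v)$ for each $v\in B$. The process $Y^v$ is continuous and adapted. The process $Z^v$ is progressive, with $\int_0^{\tau^v}|Z^v_t|^2dt<\infty$ a.s. They satisfy
$$
\begin{aligned}
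dY^{v,i}_t&=-\big(F^i(V^v_t,Z^{v,i}_t)+G^i(Y^v_t)-\bar\lambda\big)dt+Z^{v,i}_t\cdot dW_t\quad\text{on }[0,\tau^v],\\
Y^v_0&=\phi(v),\qquad Y^v_{\tau^v}=\phi(V^v_{\tau^v}).
\end{aligned}\tag{2.1}
$$

For $d'=1$ and $B=\{v_0\}$, the conditions read $Y_\tau=Y_0$ and $Y^{i_0}_0=y_0$. This is system (2.2) of [BKMS26]. At the other extreme, $B=\mathbb R^{d'}$ gives the deterministic horizon $T_0$.

**Theorem 2.1.** *Let Assumptions 1.1–1.3 hold, and set*
$$c_*=\frac{C_\mu}{2C_z\sigma_+^2}.$$
*The random horizon system has exactly one solution for which there are constants $C$ and $c<c_*$ such that, for every $v\in B$, almost surely,*
$$
\max_i|Y^{v,i}_t|\le C+c|V^v_t|^2,\qquad 0\le t\le\tau^v. \tag{2.2}
$$
*It is given by $\bar\lambda=\lambda$, $\phi=y|_B$, $Y^v=y(V^v)$ and $Z^v=z(V^v)$, the last equality holding $dt\otimes\mathbb P$-a.e.*

**Remark 2.1.** Taking $B=\mathbb R^{d'}$ shows that $(y,z,\lambda)$ is the only normalized Markovian solution of (0.1) with this growth. In particular, it is the solution of [HLT20, BKMS26] whenever their assumptions hold.

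### 2.2 Proof of the characterization

Set $K_z=C_z(1+2Z_{\max})$. The next lemma takes the place of the moment condition in (0.2). We omit the superscript $v$ when no confusion can arise.

**Lemma 2.2.** *Let $0<\beta<C_\mu/\sigma_+^2$ and $\Psi(v)=e^{\beta|v|^2}$. There is a constant $C_1$ with the following property. For every $v\in\mathbb R^{d'}$, $\tau$ is a.s. finite. For every progressive $b$ with $|b|\le K_z$, the stochastic exponential of $\int b\cdot dW$ at time $\tau$ is the density of a probability $\mathbb P^b\sim\mathbb P$. For all stopping times $\xi\le\tau$,*
$$
\mathbb E^b[\tau]+\mathbb E^b[\Psi(V_\xi)]\le C_1\Psi(v),\qquad \mathbb E^b[\Psi(V_\tau)]\le e^{-T_0}\Psi(v)+C_1. \tag{2.3}
$$

*Proof.* Put $\mathcal L^+f=\mathcal Lf+K_z|\kappa\nabla f|$. For some constant $C_0$ and some compact set $\mathcal K$,
$$\mathcal L^+\Psi\le\big(-2\beta(C_\mu-\beta\sigma_+^2)|v|^2+C(1+|v|)\big)\Psi\le-\Psi+C_01_{\mathcal K}.$$

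Choose a closed ball in $B$ with centre $v_1$ and radius $r$, where $r>0$ if $d'\ge2$ and $r=0$ if $d'=1$. For $v\notin B$, write $s=|v-v_1|>r$ and $e=(v-v_1)/s$. The function $h(v)=1-\exp(-k|v-v_1|)$ satisfies
$$\mathcal L^+h(v)=k\exp(-ks)\Big(-\frac k2|\kappa e|^2+\frac{\operatorname{Tr}(\kappa^\top\kappa)-|\kappa e|^2}{2s}+\mu(v)\cdot e+K_z|\kappa e|\Big).$$
The second term in the bracket vanishes if $d'=1$ and is bounded otherwise. Also $\mu(v)\cdot e\le|\mu(v_1)|$. Hence $\mathcal L^+h\le-\exp(-ks)$ outside $B$ for $k$ large. For $A$ large we then have $\mathcal L^+(\Psi+Ah)\le-1$ outside $B$.

Let $D$ be the stochastic exponential stopped at $\tau$, and let $\mathbb P^b_n=D_n\cdot\mathbb P$ for $n\ge T_0$. Apply Itô's formula to $\Psi$ on $[0,T_0]$ and to $\Psi+Ah$ after $T_0$. Localization and Fatou's lemma give
$$\mathbb E^b_n[\Psi(V_{\xi\wedge T_0})]\le\Psi(v)+C_0T_0,\qquad \mathbb E^b_n[\Psi(V_{T_0})]\le e^{-T_0}\Psi(v)+C_0,$$
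$$\mathbb E^b_n[\Psi(V_\xi)+\xi-T_0]\le\mathbb E^b_n[\Psi(V_{T_0})]+A\qquad\text{if }T_0\le\xi\le\tau\wedge n.$$
In particular $\mathbb P^b_n(\tau>n)\to0$. For $b=0$ this gives $\tau<\infty$ a.s. For general $b$ it gives $\mathbb E[D_\tau1_{\tau\le n}]\to1$, so $\mathbb E[D_\tau]=1$. Fatou's lemma now yields (2.3). ∎

The proof of the theorem uses the exponential transform of quadratic BSDE theory [Kob00] and a Girsanov linearization, as in [DHT11]. We apply them to the largest component of the difference of two solutions. At that component the coupling has a sign, so no Lipschitz bound on it is needed.

*Proof of Theorem 2.1.* **Existence.** The solution of Theorem 1.2 satisfies (2.1). It satisfies (2.2) because $y$ is Lipschitz.

**A submartingale.** Take any solution satisfying (2.2), and set
$$X=Y-y(V),\qquad \zeta=Z-z(V),\qquad \ell=\bar\lambda-\lambda,\qquad u=\phi-y,\qquad \eta=2C_z.$$
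Then $X_0=u(v)$, $X_\tau=u(V_\tau)$, and
$$dX^i=(\ell-\Delta F^i-\Delta G^i)\,dt+\zeta^i\cdot dW.$$
With $p^{ij}=(y^j-y^i)(V)\in[-C_Y,C_Y]$, we have
$$
|\Delta F^i|\le K_z|\zeta^i|+\frac\eta2|\zeta^i|^2,\qquad \Delta G^i=\sum_{j\ne i}q^{ij}\big(g(p^{ij}+X^j-X^i)-g(p^{ij})\big). \tag{2.4}
$$
Since $\eta c<C_\mu/\sigma_+^2$ and $y$ has linear growth, we can choose $\beta$ as in Lemma 2.2 and $\gamma\in(0,1)$ such that, uniformly in $v\in B$,
$$e^{\eta|X^i_t|}\le C\,\Psi(V_t)^\gamma,\qquad t\le\tau. \tag{2.5}$$
All these relations are preserved if we change the signs of $X,\zeta,\ell,u,p^{ij}$ and replace $g(x)$ by $-g(-x)$. We may therefore assume $\ell\ge0$.

Let $M_t=\max_iX^i_t$, and let $\iota_t$ be the smallest maximizing index. Repeated use of Tanaka's formula shows that $M-\sum_i\int1_{\{\iota=i\}}dX^i$ is continuous and nondecreasing. Moreover $\Delta G^\iota\le0$, because $g$ is increasing. By Itô's formula and (2.4), the process $U_t=e^{\eta(M_t-\ell t)}$ satisfies
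$$dU\ge\eta\,U\,\zeta^\iota\cdot(dW-b\,dt),\qquad b=K_z\frac{\zeta^\iota}{|\zeta^\iota|}1_{\{\zeta^\iota\ne0\}}.$$
So $U_{\cdot\wedge\tau}$ is a local $\mathbb P^b$-submartingale. By (2.3) and (2.5), the variables $U_\xi$, $\xi\le\tau$, are bounded in $L^{1/\gamma}(\mathbb P^b)$. Hence
$$U_{t\wedge\tau}\le\mathbb E^b[U_\tau\mid\mathcal F_{t\wedge\tau}]. \tag{2.6}$$

**Identification of $\lambda$.** Put $H=\exp(\eta\max_iu^i)$ on $B$. Taking $t=0$ in (2.6) gives
$$H(v)\le e^{-\eta\ell T_0}\,\mathbb E^b[H(V^v_\tau)],\qquad v\in B, \tag{2.7}$$
where $b$ depends on $v$. Since $H\le C\Psi^\gamma$, the number $S_\varepsilon=\sup_B(H-\varepsilon\Psi)$ is finite for every $\varepsilon>0$. By (2.7) and (2.3),
$$H(v)-\varepsilon\Psi(v)\le S_\varepsilon+\varepsilon\big(C_1-(1-e^{-T_0})\Psi(v)\big).$$
The right side is at most $S_\varepsilon-\varepsilon$ outside the compact set
$$B_0=\{v\in B:(1-e^{-T_0})\Psi(v)\le C_1+1\}.$$
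Thus $B_0$ is nonempty and $S_\varepsilon\le\sup_{B_0}H$. Letting $\varepsilon\to0$ gives $\sup_BH=\sup_{B_0}H\in(0,\infty)$. Taking the supremum in (2.7) now forces $\ell=0$.

Since $\ell=0$, the same argument applies to $-X$. Therefore
$$S^+=\sup_{v\in B,\,i}u^i(v)\qquad\text{and}\qquad S^-=\inf_{v\in B,\,i}u^i(v)$$
are finite and are approached along sequences in $B_0$. By (2.6), $S^-\le X^i_t\le S^+$ on $[0,\tau]$ for all $i$ and $v$.

**Identification of $\phi$.** We show that $S^+=S^-$. Set
$$U^i=e^{\eta(X^i-S^+)},\qquad N^i=1-U^i\in[0,1],\qquad b^i=K_z\frac{\zeta^i}{|\zeta^i|}1_{\{\zeta^i\neq0\}}.$$
By (2.4),
$$dN^i\le\eta\,U^i\Delta G^i\,dt-\eta\,U^i\zeta^i\cdot(dW-b^idt).$$
For $x\ge0$ let $\omega(x)=\min_{|p|\le C_Y}(g(p)-g(p-x))$. This function is nondecreasing, and it is positive for $x>0$. Let $L_g$ be a Lipschitz constant of $g$ on $\{|x|\le C_Y+S^+-S^-\}$. Adding and subtracting $g(p^{ij}+X^j-S^+)$ gives
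$$g(p^{ij}+X^j-X^i)-g(p^{ij})\le L_g(S^+-X^i)-\omega(S^+-X^j).$$
We also have
$$\eta U^i(S^+-X^i)=-U^i\log U^i\le N^i,\qquad S^+-X^j\ge N^j/\eta,\qquad U^i\ge e^{\eta(S^--S^+)}.$$
Set $C_2=q^*L_g$ and $c_2=\eta q_*e^{\eta(S^--S^+)}$. Whenever $q^{ij}>0$, it follows that
$$
e^{-C_2t}N^i_t+c_2\int_0^te^{-C_2s}\,\omega(N^j_s/\eta)\,ds, \tag{2.8}
$$
stopped at $\tau$, is a bounded $\mathbb P^{b^i}$-supermartingale.

Choose $i_1$ and $v_n\in B_0$ with $u^{i_1}(v_n)\to S^+$. Write $N^{n,j}$ and $\tau_n$ for the objects started at $v_n$. On any fixed time interval, the Girsanov densities and their inverses are bounded in $L^2(\mathbb P)$, uniformly in $n$. Convergence to zero in probability on such an interval therefore means the same under $\mathbb P$ and under the changed measures. With this meaning of "$\to0$", (2.8) has two consequences.

(a) If $t_n\le T$ are deterministic and $N^{n,j}_{t_n\wedge\tau_n}\to0$, then $N^{n,j}_{T\wedge\tau_n}\to0$.

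(b) If $t<t'\le T_0$, $q^{jk}>0$ and $N^{n,j}_t\to0$, then $N^{n,k}_{t'}\to0$.

Statement (a) is the supermartingale inequality. For (b), (2.8) gives $\int_t^{t'}\mathbb E[\omega(N^{n,k}_s/\eta)]\,ds\to0$. So $N^{n,k}_{t_n}\to0$ for suitable $t_n\in[t,t']$, and (a) applies.

We have $N^{n,i_1}_0\to0$. By (b) and irreducibility, $N^{n,j}_{T_0}\to0$ for every $j$. By (a), $N^{n,j}_{T\wedge\tau_n}\to0$ for every $T\ge T_0$. Since $\sup_n\mathbb E[\tau_n]<\infty$ by (2.3), we obtain $\mathbb E[N^{n,j}_{\tau_n}]\to0$.

For $w\in\mathbb R^{d'}$, let $f^j(w)\in[0,1]$ be the expected value of $1-e^{\eta(u^j-S^+)}$ at the point where $V^w$ first enters $B$. The Markov property gives $\mathbb E[N^{n,j}_{\tau_n}]=P_{T_0}f^j(v_n)$. The sequence $(v_n)$ is bounded, so Lemma 1.1(i) with $p=2$ yields
$$(P_{T_0}f^j(v_0))^2\le C\,P_{T_0}f^j(v_n)\longrightarrow0.$$
Hence $u^j(V^{v_0}_\tau)=S^+$ a.s. for every $j$. The same argument for $-X$ gives $u^j(V^{v_0}_\tau)=S^-$ a.s. Thus $S^+=S^-$, and the common value is $u^{i_0}(v_0)=0$.

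**Identification of $(Y,Z)$.** The bounds $S^-\le X^i\le S^+$ give $X=0$. Its quadratic variation vanishes, so $\zeta=0$. ∎

### 2.3 Optimality of the growth condition

Ergodic Bellman equations are known to have further solutions with larger ergodic constants [KS06]. An explicit one lies exactly on the boundary of our class.

**Proposition 2.3.** *In every dimension and for every admissible $B$, Theorem 2.1 becomes false if $c=c_*$ is allowed in (2.2).*

*Proof.* Take $d=d'$, $\mu(v)=-C_\mu v$, $\kappa=\sigma_+\mathrm{Id}$ and $F^i(v,z)=C_z|z|^2$. Then $y=y_0\mathbf 1$ and $\lambda=0$ give one solution. Let $\tilde y^i(v)=y_0+c_*(|v|^2-|v_0|^2)$ for all $i$. Then $G(\tilde y)=0$ and
$$\mathcal L\tilde y^i+C_z|\kappa\nabla\tilde y^i|^2=c_*\sigma_+^2d'+2c_*(2C_z\sigma_+^2c_*-C_\mu)|v|^2=c_*\sigma_+^2d'.$$
By Itô's formula, $\tilde y$ gives a second solution of (2.1), with $\bar\lambda=c_*\sigma_+^2d'\neq0$. It satisfies (2.2) with $c=c_*$. ∎

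**Remark 2.2.** Let $d'=1$ and $\mathbb E[e^{\Gamma\tau}]<\infty$. By Hölder's inequality and [BKMS26, Lemma 1.1], both solutions above belong to the weighted spaces $\mathcal S^2(\gamma,\tau)\times\mathcal M(\gamma,\tau)$ of that paper for all $\gamma<\Gamma$. The uniqueness in their Theorem 2.1 must therefore be understood within the a priori bounds used in its proof. That class is contained in (2.2).

## 3 Error bounds for the deep learning algorithms

### 3.1 The locally additive loss

Call $(m,\tau)$ a *cycle* if $V_0$ has law $m$, $\tau\ge T_0$ is an integrable stopping time, and $V_\tau$ has law $m$. There are three natural examples.

- For $d'=1$, take $m=\delta_{v_0}$ and the return time to $v_0$. This is the choice of [BKMS26].
- In any dimension, take $m=\nu$ and $\tau=T_0$. A related fixed-horizon loss is used for eigenvalue problems in [HLZ20].
- For any $B$ as in Section 2, take the return time to $B$ and an invariant law $m$ of the kernel $v\mapsto\mathrm{Law}(V^v_{\tau^v})$. This kernel is strong Feller because $P_{T_0}$ is. By (2.3) and the Krylov–Bogolyubov theorem, it has an invariant law with $m(\Psi)<\infty$, so that $\mathbb E_m[\tau]<\infty$.

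Fix $R\ge\max(Z_{\max},C_Y)$. A *candidate* consists of a number $\bar\lambda$ and Borel functions $\bar y\in L^2(\nu;\mathbb R^I)$ and $\bar z$, with $|\bar z^i|\le R$ and $|\bar y^i-\bar y^j|\le R$. For networks, these bounds can be enforced by clipping. The residual and the loss of a candidate are
$$
\mathcal E^i_t=\bar y^i(V_t)-\bar y^i(V_0)+\int_0^t\big(F^i(V_s,\bar z^i(V_s))+G^i(\bar y(V_s))-\bar\lambda\big)ds-\int_0^t\bar z^i(V_s)\cdot dW_s,
$$
$$L_{\rm loc}=\mathbb E_m\Big[|\mathcal E_\tau|^2+\int_0^\tau|\mathcal E_t|^2dt\Big].$$
This is a continuous-time version of the locally additive loss of [BKMS26], without its normalization penalty. We measure the error by
$$\mathrm{Err}=|\bar\lambda-\lambda|^2+\|\bar z-z\|_2^2+\inf_{c\in\mathbb R}\Big(\|\bar y-y-c\mathbf 1\|_2^2+\|\bar y-y-c\mathbf 1\|^2_{L^2(m)}\Big).$$

**Theorem 3.1.** *Let Assumptions 1.1–1.3 hold, and suppose $g'>0$. There is a constant $C$, depending only on $C_\mu,\sigma_\pm,C_z,Q,g,R,T_0$, such that for every cycle and every candidate*
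$$\mathrm{Err}\le C\,L_{\rm loc}.$$
*For the cycle $(\nu,T_0)$ one also has $L_{\rm loc}\le C\,\mathrm{Err}$.*

**Remark 3.1.**

1. By Theorem 1.2, $R$ can be chosen independently of $d$ and $d'$. The same is then true of $C$.
2. For $m=\delta_{v_0}$, adding the penalty $|\bar y^{i_0}(v_0)-y_0|^2$ to the loss allows the choice $c=0$. The loss then also controls the unknown initial values $y^i(v_0)$, $i\ne i_0$.
3. The bound on $\bar z$ cannot be omitted, since the second solution of Proposition 2.3 has zero loss.
4. The theorem does not address time discretization, sampling or optimization errors.

### 3.2 A linear estimate

We encode the coupling by a Markov chain, as in [HLT20]. The linearized transition operator then obeys an upper and a lower bound that are uniform in the horizon. That bounds of this type produce a spectral gap is an idea found in [Aid98, Hin00]. We give a direct argument, because we need constants that are uniform in the coefficients and in the dimension.

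**Proposition 3.2.** *Let $K_b\ge0$ and $0<g_-\le g_+$. There are $T\ge1$ and $C$, depending only on $C_\mu,\sigma_\pm,K_b,g_\pm,Q$, with the following property.*

*Let $V_0\sim\nu$, $u\in L^2(\nu;\mathbb R^I)$ and $\ell\in\mathbb R$. Let $b^i$ and $a^{ij}$ be predictable, with $|b^i|\le K_b$ and $g_-q^{ij}\le a^{ij}\le g_+q^{ij}$ for $i\neq j$. Let $\zeta$ and $e$ be progressive and square integrable on $[0,T]\times\Omega$. Suppose that $X_0=u(V_0)$ and*
$$dX^i=-\Big(b^i\cdot\zeta^i+\sum_{j\ne i}a^{ij}(X^j-X^i)-\ell+e^i\Big)dt+\zeta^i\cdot dW.$$
*Then*
$$\ell^2+\inf_c\|u-c\mathbf 1\|_2^2+\mathbb E\int_0^T|\zeta_t|^2dt\le C\varepsilon^2,\qquad\text{where }\ \varepsilon^2=\mathbb E|X_T-u(V_T)|^2+\mathbb E\int_0^T|e_t|^2dt.$$

*Proof.* **Representation.** For now $T\ge1$ is arbitrary. On an extension of the probability space, let $\alpha$ be a chain with generator $Q$, started at $i$ and independent of $(V_0,W)$. Let $(\mathcal G_t)$ be the joint filtration.

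Girsanov's theorem gives a density process $D$ with the following properties. Under $\tilde{\mathbb P}=D_T\cdot\mathbb P$, the process $\tilde W=W-\int b^{\alpha_s}_sds$ is a Brownian motion, and $\alpha$ jumps from $k$ to $j$ with intensity $a^{kj}$. The drifts are bounded, and the ratios of new to old rates lie in $[g_-,g_+]$. Therefore, for every real $p$,
$$\mathbb E[(D_t/D_s)^p\mid\mathcal G_s]\le e^{C_p(t-s)},\qquad s\le t, \tag{3.1}$$
where $C_p$ depends only on $p,K_b,g_\pm,Q$.

For $f\in L^2(\nu;\mathbb R^I)$ define $(\Pi f)^i(V_0)=\tilde{\mathbb E}[f^{\alpha_T}(V_T)\mid V_0]$. The operator $\Pi$ is linear and positive, and $\Pi\mathbf 1=\mathbf 1$.

The process $X^{\alpha_t}_t+\int_0^t(e^{\alpha_s}_s-\ell)\,ds$ is a local $\tilde{\mathbb P}$-martingale. Its supremum on $[0,T]$ lies in $L^2(\mathbb P)\subset L^1(\tilde{\mathbb P})$, so it is a martingale. The conditional Cauchy–Schwarz inequality and (3.1) give
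$$u=\Pi u-\ell T\mathbf 1+r,\qquad \|r\|_2\le C_T\,\varepsilon. \tag{3.2}$$

**Bounds uniform in $T$.** We claim that there is $\Lambda\ge1$, independent of $T$, such that for all $i,j$, all $h\ge0$ in $L^2(\nu)$ and all Borel sets $A$,
$$
\big(\Pi(h\mathbf 1)\big)^i\le\Lambda\,\big(P_T(h^{3/2})\big)^{2/3},\qquad \big(\Pi(1_A\mathbf e_j)\big)^i\ge\Lambda^{-1}(P_T1_A)^4\qquad\nu\text{-a.e.} \tag{3.3}
$$
Let $\tilde V$ solve the factor equation driven by $\tilde W$, with $\tilde V_0=V_0$. By dissipativity, $|V_t-\tilde V_t|\le\sigma_+K_b/C_\mu$ for all $t$. Under $\tilde{\mathbb P}$, the process $\tilde V$ is Markov with semigroup $P_t$.

Take $p=\sqrt{3/2}$. Hölder's inequality with (3.1) on $[T-1,T]$, followed by Lemma 1.1(i), gives
$$\tilde{\mathbb E}[h(V_T)\mid\mathcal G_{T-1}]\le C\big(P_1(h^p)(V_{T-1})\big)^{1/p}\le C'\big(P_1(h^{3/2})(\tilde V_{T-1})\big)^{2/3}.$$

Next let $E=\{V_T\in A,\ \alpha_T=j\}$. We have $\mathbb P(E\mid\mathcal G_{T-1})=(\exp Q)_{\alpha_{T-1},j}\,P_11_A(V_{T-1})$, and all entries of $\exp Q$ are positive by irreducibility. The Cauchy–Schwarz inequality gives
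$$\mathbb P(E\mid\mathcal G_{T-1})^2\le\tilde{\mathbb P}(E\mid\mathcal G_{T-1})\,\mathbb E[D_{T-1}/D_T\mid\mathcal G_{T-1}].$$
Using (3.1) and Lemma 1.1(i) with exponent $2$, we get
$$\tilde{\mathbb P}(E\mid\mathcal G_{T-1})\ge C^{-1}\big(P_11_A(V_{T-1})\big)^2\ge C'^{-1}\big(P_11_A(\tilde V_{T-1})\big)^4.$$
Conditioning on $V_0$ and applying Jensen's inequality proves both bounds in (3.3).

Now fix $T\ge1$ such that $66\Lambda e^{-\gamma_0T/3}\le\frac12$.

**Estimate of $u$ and $\ell$.** Subtract a multiple of $\mathbf 1$ from $u$ and $X$ so that $0$ is a median of $u^1$ under $\nu$. Changing all signs if necessary, assume $\ell\ge0$. Put $A=\{u^1\le0\}$ and $f=\max_i(u^i)^+$.

By the intermediate value theorem, there is $k\ge0$ such that
$$k=16\Lambda^2\|h\|_2,\qquad\text{where }h=(f-k)^+.$$
Componentwise, $u\le k\mathbf 1+h\mathbf 1-k1_A\mathbf e_1$. Hence (3.2) and (3.3) give
$$u^i+\ell T\le k+\Lambda\big(P_T(h^{3/2})\big)^{2/3}-k\Lambda^{-1}(P_T1_A)^4+|r|.$$
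The function $x^{2/3}$ is subadditive, and $x^4$ is $4$-Lipschitz on $[0,1]$. Also $\|h\|_{3/2}\le\|h\|_2$ and $\nu(A)\ge\frac12$. Therefore
$$u^i+\ell T\le k+\Lambda\|h\|_2-\frac{k}{16\Lambda}+w=k+w, \tag{3.4}$$
where
$$w=\Lambda\big|P_T(h^{3/2})-\nu(h^{3/2})\big|^{2/3}+4k\Lambda^{-1}|P_T1_A-\nu(A)|+|r|.$$
Apply Lemma 1.1(ii) in $L^{4/3}(\nu)$ to $h^{3/2}$, and in $L^2(\nu)$ to $1_A$. This gives
$$\|w\|_2\le\big(2^{1/3}e^{-\gamma_0T/3}+64e^{-\gamma_0T}\big)\Lambda\|h\|_2+\|r\|_2\le\tfrac12\|h\|_2+\|r\|_2.$$
Since $\ell\ge0$, (3.4) implies $h\le w$. Thus $\|h\|_2\le\|w\|_2\le2\|r\|_2$, and
$$\|f\|_2\le k+\|h\|_2\le(32\Lambda^2+2)\|r\|_2.$$

On the set $\{u^1\ge0\}$, whose measure is at least $\frac12$, (3.4) gives $\ell T\le k+w$. Hence $\ell T\le k+\sqrt2\|w\|_2\le C\|r\|_2$.

Finally, $-u$ satisfies the identity in (3.2) with $0$ in place of $\ell$ and $\ell T\mathbf 1-r$ in place of $r$. The same argument therefore bounds $\max_i(u^i)^-$. We conclude that $|\ell|+\|u\|_2\le C\varepsilon$.

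**Estimate of $\zeta$.** By stationarity, $\mathbb E|X_T|^2\le C\varepsilon^2$. Apply Itô's formula to $\exp(Ct)|X_t|^2$ with $C$ large, and use Young's inequality. This gives
$$\mathbb E\int_0^T|\zeta_t|^2dt\le C\Big(\mathbb E|X_T|^2+\ell^2+\mathbb E\int_0^T|e_t|^2dt\Big)\le C\varepsilon^2.\qquad∎$$

### 3.3 Proof of Theorem 3.1

**Passage to the stationary factor.** We use Khasminskii's cycle formula [Kha12, Chapter 4]:
$$\mathbb E_m\int_0^\tau f(V_s)\,ds=\mathbb E_m[\tau]\,\nu(f),\qquad f\ge0. \tag{3.5}$$
To check it, let $f$ be bounded. The strong Markov property and $V_\tau\sim V_0$ give
$$\mathbb E_m\int_0^\tau P_tf(V_s)\,ds=\mathbb E_m\int_t^{\tau+t}f(V_s)\,ds=\mathbb E_m\int_0^\tau f(V_s)\,ds.$$
So the occupation measure is invariant, and is therefore a multiple of $\nu$.

The residual is an additive functional. That is, for a finite stopping time $s$, the conditional law of $(\mathcal E_{s+t}-\mathcal E_s)_{t\geq0}$ given $\mathcal F_s$ is the law of $\mathcal E$ for the factor started at $V_s$. For $t\le T_0$, apply (3.5) to $f(v)=\mathbb E_{\delta_v}|\mathcal E_t|^2$:
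$$
\mathbb E_m[\tau]\,\mathbb E_\nu|\mathcal E_t|^2=\mathbb E_m\int_0^\tau|\mathcal E_{s+t}-\mathcal E_s|^2ds\le4\,\mathbb E_m\int_0^\tau|\mathcal E_s|^2ds+2\,\mathbb E_m\int_\tau^{\tau+T_0}|\mathcal E_s|^2ds.
$$
By additivity at $\tau$, the last expectation is at most $2T_0\mathbb E_m|\mathcal E_\tau|^2+2\mathbb E_m\int_0^{T_0}|\mathcal E_s|^2ds$. Additivity and stationarity also show that $t\mapsto(\mathbb E_\nu|\mathcal E_t|^2)^{1/2}$ is subadditive. Hence, for every $T$,
$$\sup_{t\le T}\mathbb E_\nu|\mathcal E_t|^2\le\lceil T/T_0\rceil^2(8+4T_0)\,\frac{L_{\rm loc}}{\mathbb E_m[\tau]}. \tag{3.6}$$

**Linearization.** Put $u=\bar y-y$, $\zeta=(\bar z-z)(V)$ and $\ell=\bar\lambda-\lambda$. Subtracting the equation for $y(V)$ gives
$$
\mathcal E^i_t=u^i(V_t)-u^i(V_0)+\int_0^t\Big(b^i_s\cdot\zeta^i_s+\sum_{j\ne i}a^{ij}_s(u^j-u^i)(V_s)-\ell\Big)ds-\int_0^t\zeta^i_s\cdot dW_s. \tag{3.7}
$$
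Here $b^i$ and $a^{ij}$ are the difference quotients of $F^i$ and $q^{ij}g$. They are Borel functions of $V$, set equal to $0$ and $q^{ij}g'(0)$ where the denominators vanish. They satisfy the bounds of Proposition 3.2 with
$$K_b=C_z(1+2R),\qquad g_-=\min_{[-R,R]}g',\qquad g_+=\max_{[-R,R]}g'.$$

We may assume $L_{\rm loc}<\infty$. For $V_0\sim\nu$, apply Proposition 3.2 to $X=u(V)-\mathcal E$ and $e^i=\sum_{j\neq i}a^{ij}(\mathcal E^j-\mathcal E^i)$. Together with (3.6), it gives $c\in\mathbb R$ such that
$$\ell^2+\|u-c\mathbf 1\|_2^2+\|\bar z-z\|_2^2\le C\,\frac{L_{\rm loc}}{\mathbb E_m[\tau]}\le \frac C{T_0}L_{\rm loc}. \tag{3.8}$$

**The initial law and the converse bound.** Identity (3.7) is unchanged if $u$ is replaced by $u-c\mathbf 1$. Solve it for $u(V_0)-c\mathbf 1$, square, take $\mathbb E_m$ and average over $t\in[0,T_0]$. This gives
$$\|u-c\mathbf 1\|^2_{L^2(m)}\le C\Big(L_{\rm loc}+\ell^2+\mathbb E_m\int_0^{T_0}\big(|u(V_s)-c\mathbf 1|^2+|\zeta_s|^2\big)ds\Big).$$
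Since $T_0\le\tau$, (3.5) and the first inequality in (3.8) bound the right side by $CL_{\rm loc}$. This proves $\mathrm{Err}\le CL_{\rm loc}$.

For the cycle $(\nu,T_0)$, the converse follows from (3.7), stationarity and Itô's isometry. ∎

### 3.4 The deep Galerkin loss

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, let $(\bar y,\bar z,\bar\lambda)$ be a candidate with $\bar y\in C^2$ and $\bar z^i=\kappa\nabla\bar y^i$. Set $\mathcal R^i=\mathcal L\bar y^i+F^i(\cdot,\bar z^i)+G^i(\bar y)-\bar\lambda$. Then, with $C$ independent of the dimension,*
$$|\bar\lambda-\lambda|+\inf_c\|\bar y-y-c\mathbf 1\|_2+\|\bar z-z\|_2\le C\|\mathcal R\|_2.$$

*Proof.* Itô's formula gives $\mathcal E_t=\int_0^t\mathcal R(V_s)\,ds$. For $T_0=1$ and the cycle $(\nu,1)$, this yields $L_{\rm loc}\le2\|\mathcal R\|_2^2$. Apply Theorem 3.1. ∎

## 4 Application to regime-switching power utilities

For unconstrained power utilities with parameter $\delta\in(-\infty,0)\cup(0,1)$, the system of [HLT20, BKMS26] has
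$$F^i(v,z)=\frac{\delta}{2(1-\delta)}|z+\theta^i(v)|^2+\frac{|z|^2}2,\qquad g(x)=e^x-1.$$
If the market prices of risk $\theta^i$ are bounded and Lipschitz, Assumption 1.2 holds. Theorems 1.2, 2.1 and 3.1 therefore apply for every such $\delta$, every speed of mean reversion and every irreducible $Q$.

Condition (0.2) is restrictive in these models. Take $d'=1$, $\mu(v)=-C_\mu v$ and $B=\{v_0\}=\{0\}$. Then $e^{C_\mu t}V_t$ is a Brownian motion run with a clock proportional to $e^{2C_\mu t}-1$. The arcsine law gives
$$\mathbb P(\tau>t)=\frac2\pi\arcsin\sqrt{\frac{e^{2C_\mu T_0}-1}{e^{2C_\mu t}-1}},\qquad t\ge T_0.$$
So $\mathbb E[e^{\Gamma\tau}]<\infty$ if and only if $\Gamma<C_\mu$.

In [BKMS26], $K_G$ is the Lipschitz constant of $\max_iG^i$ on a strip around the diagonal. With two regimes, evaluating at $(t,-t)$ for small $t>0$ gives $K_G\ge\sqrt2\,q^{21}$. Thus (0.2) requires $2\sqrt2\,q^{21}<C_\mu$, whatever the generator $F$.

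The baseline experiments in Sections 4.1 and 4.2 of [BKMS26] have $(C_\mu,q^{21})=(2,\,0.8)$ and $(1.5,\,1)$. Both violate this inequality, and both satisfy Assumptions 1.1–1.3.

## Appendix A Proof of Lemma 1.1

(i) We use the coupling of [ATW06]. Add to the equation started at $v$ a drift of length $|v-w|/t$, directed towards $V^w$, until the two paths meet. By dissipativity they meet by time $t$. The added drift equals $\kappa^\top\psi_s$ with $|\psi_s|\le|v-w|/(\sigma_-t)$.

Let $D$ be the Girsanov density that removes this drift, so that $P_tf(v)=\mathbb E[Df(V^w_t)]$. With $p'=p/(p-1)$,
$$\mathbb E[D^{p'}]\le\exp\Big(\frac{p'(p'-1)|v-w|^2}{2\sigma_-^2t}\Big).$$
Hölder's inequality gives (i).

(ii) Let $f\in C^1_b$. Synchronous coupling gives $|\nabla P_tf|\le e^{-C_\mu t}P_t|\nabla f|$. Itô's formula for $P_{t-s}f(V_s)$ gives
$$\nu(f^2)-\nu((P_tf)^2)=\int_0^t\nu(|\kappa\nabla P_sf|^2)\,ds.$$
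Letting $t\to\infty$, we get $2\gamma_0\operatorname{Var}_\nu(f)\le\nu(|\kappa\nabla f|^2)$. Applying this to $P_tf$ gives $\frac d{dt}\operatorname{Var}_\nu(P_tf)\le-2\gamma_0\operatorname{Var}_\nu(P_tf)$, and the $L^2$ bound follows by density. The $L^{4/3}$ bound follows by Riesz–Thorin interpolation with the bound $2$ in $L^1(\nu)$. ∎

## Appendix B Proof of Theorem 1.2

We use a vanishing discount. The gradient bound follows the method of Ishii and Lions [IL90]; see [LN14] for related bounds for systems on the torus, and [CLN17] for scalar equations with Ornstein–Uhlenbeck drift. The bound on differences is an invariant-set argument in the spirit of [Wei75].

Set
$$r_0=\frac{\sigma_+(1+2K+12C_z)}{C_\mu},\qquad N=\frac{\sigma_+(1+3C_vr_0)}{2\sigma_-^2},\qquad Z_{\max}=1+e^{Nr_0}.$$
Let $\hat F$ be $F$ with $z$ replaced by its projection on the ball of radius $Z_{\max}$. It satisfies Assumption 1.2, and it is bounded and Lipschitz. Let $\chi(v)=\sqrt{1+|v|^2}$, so that $|\nabla\chi|\le1$ and $\mathcal L\chi\le C$.

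**The discounted system.** Fix $\rho>0$, and let $\pi$ truncate each coordinate at $\pm K/\rho$. On the Fréchet space $C^1(\mathbb R^{d'};\mathbb R^I)$ define
$$\Phi(y)^i=\int_0^\infty e^{-\rho t}P_t\big[\hat F^i(\cdot,\kappa\nabla y^i)+G^i(\pi(y))\big]\,dt.$$
The bracket is continuous and bounded uniformly in $y$, and it equals $(\rho-\mathcal L)\Phi(y)^i$. By interior $W^{2,p}$ estimates [GT01, Chapter 9], the range of $\Phi$ is bounded in $C^{1,1/2}_{\rm loc}$, hence relatively compact. Together with dominated convergence, this shows that $\Phi$ is continuous. The Schauder–Tychonoff theorem gives a bounded fixed point $y$, which is $C^2$ by Schauder regularity.

At a maximum point of $y^i(v)-\varepsilon\chi(v)$ over $(i,v)$, we have $G^i(\pi(y))\le0$, so $\rho y^i\le K+C\varepsilon$. Letting $\varepsilon\to0$, and arguing likewise for the minimum, gives $|y^i|\le K/\rho$. Hence
$$\mathcal Ly^i+\hat F^i(\cdot,\kappa\nabla y^i)+G^i(y)=\rho y^i. \tag{B.1}$$

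**Gradient bound.** Define $\psi$ by $\psi(0)=0$ and $\sigma_+\psi'(r)=1+e^{N(r_0-r)}$. We claim that $y^i(v)-y^i(w)\le\psi(|v-w|)$. Otherwise, for small $\varepsilon$, the function
$$y^i(v)-y^i(w)-\psi(|v-w|)-\varepsilon\chi(v)-\varepsilon\chi(w)$$
has a positive maximum at some $(i,v,w)$, and $r=|v-w|>0$. Put $\mathbf n=(v-w)/r$.

The gradients of $y^i-\varepsilon\chi$ at $v$ and of $y^i+\varepsilon\chi$ at $w$ both equal $\psi'(r)\mathbf n$. Let $S$ be the Hessian of the first function at $v$ minus that of the second at $w$. Moving $v$ and $w$ together gives $S\le0$. Moving them in the directions $\mathbf n$ and $-\mathbf n$ gives $\mathbf n^\top S\mathbf n\le4\psi''(r)$. Thus $\frac12\operatorname{Tr}(\kappa^\top\kappa S)\le2\sigma_-^2\psi''(r)$.

Maximality in $i$ gives $(y^j-y^i)(v)\le(y^j-y^i)(w)$ for all $j$, so $G^i(y(v))\le G^i(y(w))$. Subtract (B.1) at $w$ from (B.1) at $v$, and write $x=\sigma_+\psi'(r)$:
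$$0<2\sigma_-^2\psi''(r)-C_\mu r\psi'(r)+\min\{C_v(1+x)r,\ 2K+2C_z(1+x)x\}+C\varepsilon.$$

- If $r\ge r_0$, then $1\le x\le2$. The right side is at most $-C_\mu r_0/\sigma_++2K+12C_z+C\varepsilon=-1+C\varepsilon$.
- If $r\le r_0$, then $1+x\le3e^{N(r_0-r)}$. The right side is at most $e^{N(r_0-r)}(-2\sigma_-^2N/\sigma_++3C_vr_0)+C\varepsilon\le-1+C\varepsilon$.

Both cases are impossible for small $\varepsilon$. Hence $|\kappa\nabla y^i|\le\sigma_+\psi'(0)=Z_{\max}$, and (B.1) holds with $F$ in place of $\hat F$.

**Bound on the differences.** We now have
$$|\mathcal Ly^i+G^i(y)|\le K':=2K+C_z(1+Z_{\max})Z_{\max}.$$
This inequality is preserved when $y$ and $g(x)$ are replaced by $-y$ and $-g(-x)$. So we may assume $g(+\infty)=+\infty$. Choose $0=s_{I-1}<\dots<s_0$ recursively so that
$$q_*\,g(s_{n-1}-s_n)\ge1+2K'+q^*\big(g(s_n)-g(-s_n)\big),\qquad1\le n\le I-1.$$
Let $n(j,i)$ be the length of a shortest path from $j$ to $i$ along positive rates, with $n(i,i)=0$. Put $c_{ij}=s_0-s_{n(j,i)}$.

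We claim that $y^i-y^j\le c_{ij}$. Otherwise, for small $\varepsilon$, the function $y^i(v)-y^j(v)-c_{ij}-\varepsilon\chi(v)$ has a positive maximum at some $(i,j,v)$, and $n:=n(j,i)\ge1$. Comparison with the pairs $(k,j)$ and $(i,k)$ gives, at $v$ and for every $k$,
$$y^k-y^i\le c_{kj}-c_{ij}\le s_n,\qquad y^k-y^j\ge c_{ij}-c_{ik}=s_{n(k,i)}-s_n\ge-s_n.$$
Some $k$ has $q^{jk}>0$ and $n(k,i)=n-1$. Therefore
$$G^i(y)\le q^*g(s_n),\qquad G^j(y)\ge q_*g(s_{n-1}-s_n)+q^*g(-s_n).$$
It follows that $\mathcal L(y^i-y^j)(v)\ge1$. But $\mathcal L(y^i-y^j)(v)\le C\varepsilon$ at the maximum, a contradiction. Hence $|y^i-y^j|\le C_Y:=s_0$.

**Vanishing discount.** Write $y_\rho$ for the solution of (B.1). The last two bounds do not depend on $\rho$, and $|\rho y^i_\rho|\le K$. By interior $W^{2,p}$ and Schauder estimates, the functions $y_\rho+(y_0-y^{i_0}_\rho(v_0))\mathbf 1$ converge in $C^2_{\rm loc}$ along a sequence $\rho\to0$. Along a further subsequence, all the functions $\rho y^i_\rho$ converge locally uniformly to one constant $\lambda$. The limit satisfies (1.1). ∎

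## References

[Aid98] S. Aida. Uniform positivity improving property, Sobolev inequalities, and spectral gaps. *J. Funct. Anal.* 158, 1998.

[ATW06] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.

[BKMS24] G. Broux-Quemerais, S. Kaakai, A. Matoussi, W. Sabbagh. Deep learning scheme for forward utilities using ergodic BSDEs. arXiv:2403.15039.

[BKMS26] G. Broux-Quemerais, S. Kaakai, A. Matoussi, W. Sabbagh. Deep numerical schemes for systems of ergodic BSDEs with applications to regime-switching forward utilities. arXiv:2606.24271.

[BS13] C. Bender, J. Steiner. A posteriori estimates for backward SDEs. *SIAM/ASA J. Uncertain. Quantif.* 1, 2013.

[CLN17] E. Chasseigne, O. Ley, T.-T. Nguyen. A priori Lipschitz estimates for solutions of local and nonlocal Hamilton–Jacobi equations with Ornstein–Uhlenbeck operator. arXiv:1705.00921.

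[DHT11] A. Debussche, Y. Hu, G. Tessitore. Ergodic BSDEs under weak dissipative assumptions. *Stochastic Process. Appl.* 121, 2011.

[FHT09] M. Fuhrman, Y. Hu, G. Tessitore. Ergodic BSDEs and optimal ergodic control in Banach spaces. *SIAM J. Control Optim.* 48, 2009.

[GRS24] E. Gobet, A. Richou, L. Szpruch. Numerical approximation of ergodic BSDEs using non linear Feynman–Kac formulas. arXiv:2407.09034.

[GT01] D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

[Hin00] M. Hino. Exponential decay of positivity preserving semigroups on $L^p$. *Osaka J. Math.* 37, 2000.

[HL20] J. Han, J. Long. Convergence of the deep BSDE method for coupled FBSDEs. *Probab. Uncertain. Quant. Risk* 5, 2020.

[HLT20] Y. Hu, G. Liang, S. Tang. Systems of ergodic BSDEs arising in regime switching forward performance processes. *SIAM J. Control Optim.* 58, 2020.

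[HLZ20] J. Han, J. Lu, M. Zhou. Solving high-dimensional eigenvalue problems using deep neural networks: a diffusion Monte Carlo like approach. *J. Comput. Phys.* 423, 2020.

[IL90] H. Ishii, P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations* 83, 1990.

[JL21] J. Jackson, G. Liang. A new monotonicity condition for ergodic BSDEs and ergodic control with super-quadratic Hamiltonians. arXiv:2111.10597.

[Kha12] R. Khasminskii. *Stochastic Stability of Differential Equations.* 2nd ed., Springer, 2012.

[Kob00] M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. *Ann. Probab.* 28, 2000.

[KS06] H. Kaise, S.-J. Sheu. On the structure of solutions of ergodic type Bellman equation related to risk-sensitive control. *Ann. Probab.* 34, 2006.

[LN14] O. Ley, V. D. Nguyen. Gradient bounds for nonlinear degenerate parabolic equations and application to large time behavior of systems. arXiv:1407.3116.

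[LZ17] G. Liang, T. Zariphopoulou. Representation of homothetic forward performance processes in stochastic factor models via ergodic and infinite horizon BSDE. *SIAM J. Financial Math.* 8, 2017.

[Wan97] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109, 1997.

[Wei75] H. Weinberger. Invariant sets for weakly coupled parabolic and elliptic systems. *Rend. Mat.* 8, 1975.
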